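# Multi-Anchor LOT Beyond the Linear Rate: Sharp Four-Thirds Recovery of Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-anchor linearized optimal transport (MALOT) estimates pairwise Wasserstein distances from transports out of a few references. Its known error bound is linear in the anchor covering radius $h$. We prove a bound for the same estimator that holds for arbitrary finite-support measures, is never weaker, and becomes superlinear when the targets lie within $O(h)$ of bounded densities. Squared distances are then recovered with uniform error $O(h^{4/3})$. If the densities vary by a factor of at most $\Lambda$ on a convex body in $\mathbb R^d$, a pair at distance $W$ has relative error $O\big((d\Lambda)^{1/3}(h/W)^{4/3}\big)$, with a constant independent of the body. The anchors are arbitrary, plans may split mass, and transport maps may be discontinuous. A discrete example attains the pair-specific bounds up to a universal constant. A second construction shows that exponentially many freely placed anchors cannot improve the exponent $4/3$ for any weighted average of exact LOT comparisons, apart from a logarithmic factor in the plane.

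## 1 Introduction

Linearized optimal transport (LOT) compares distributions through their transports from a common reference (Wang et al., 2013). MALOT, introduced by Anonymous (2026), uses $K$ references, called anchors, and favors those near either member of a pair. Theorem 2 of that paper bounds the error of the resulting dissimilarity by $2\sqrt{h^2+\tau\log K}$, where $h$ is the covering radius and $\tau$ is the weight temperature. Its proof uses only the lengths of the LOT coordinates, so it cannot detect any benefit from their directions. The $O(h^2)$ result of the same paper concerns a path metric on a smooth finite-dimensional family, which the algorithm does not compute.

We determine how much the computed dissimilarity gains over the linear bound. Composing the plans from an anchor to two targets gives a coupling of those targets. When the anchor is near one target, we show that this coupling is much closer to optimal than triangle inequalities suggest. The gain is governed by the Wasserstein distance from that target to a class of bounded densities. This distance is defined for every measure, so the result adds no hypothesis to the finite-support theorem.

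Stability theory bounds a LOT distance by a power of a Wasserstein distance (Mérigot et al., 2020; Delalande & Mérigot, 2023), with sharp exponents now known in several settings (Mérigot, 2026; OpenAI, 2026; Wang & Wang, 2026b). These estimates do not show that the two distances are close. Three other works are nearer to ours. Carlier et al. (2025) prove one-third Hölder stability of the pushforward by the gradient of a fixed Lipschitz convex function. Ford (2026) bounds the diameter of the set of optimal plans through the distance to a regular marginal, the same way of measuring regularity that we use. Wang & Wang (2026a, Lemma 6) bound the duality gap of a Moreau-regularized Brenier potential. For the uniform measure on $\Omega$, targets of radius $R$ and smoothing parameter $t$, their bound is $R^3t^2\operatorname{Per}(\Omega)/(6|\Omega|)$.

Our upper bounds share the strategy of regularizing a potential. On a fixed domain, the estimates just cited could also be used to obtain the exponent $4/3$ for squared distances. They do not, however, decrease with the length of the transport. Our gap estimate replaces the radius and perimeter by the dimension times the mean squared displacement. This gives a domain-independent relative error bound with the optimal dependence on dimension.

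**Contributions.**

1. **Superlinear recovery.** Theorem 1 replaces the factor $2$ in the MALOT guarantee by a factor that is at most $2$ and decays as a cube root. It also gives an $O(h^{4/3})$ bound on squared distances, which extends to inexact plans.
2. **Sharp parameter dependence.** Theorem 2 matches both pair-specific bounds simultaneously in the dimension, density bound, anchor distance and discretization error.
3. **A limit for all anchor banks.** Theorem 3 gives families of bounded densities on which exponentially many anchors do essentially no better than two.

Section 2 analyzes one anchor, Section 3 gives the recovery theorem, and Section 4 gives the lower bounds. Complete proofs are in the appendices.

## 2 Linearized Transport Near a Reference

### 2.1 Setting and the MALOT Rule

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior, diameter $\Delta$ and uniform probability measure $m$. The targets $\mu_i$ are probability measures on $\Omega$. Any finite collection of finite-support measures lies in such a set. The anchors $\rho_1,\dots,\rho_K\in\mathcal P_2(\mathbb R^d)$ are arbitrary. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, and put
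$$W_{ij}=W_2(\mu_i,\mu_j),\qquad r_{ki}=W_2(\rho_k,\mu_i),\qquad h_i=\min_k r_{ki},\qquad h=\sup_i h_i.$$

Fix an optimal plan from each anchor to each target, with cost $c_{ki}=r_{ki}^2$. For anchor $k$, draw $Z\sim\rho_k$, and then draw the variables $X_i\sim\mu_i$ from these plans, conditionally independently given $Z$. The barycentric displacement, residual variance and radially completed separation are
$$\phi_{ki}=\mathbb E[X_i\mid Z]-Z,\qquad V_{ki}=\|X_i-\mathbb E[X_i\mid Z]\|^2=c_{ki}-\|\phi_{ki}\|^2,$$
$$L_{k,ij}^2=\|\phi_{ki}-\phi_{kj}\|^2+\big(\sqrt{V_{ki}}-\sqrt{V_{kj}}\big)^2.$$
The MALOT dissimilarity is defined by
$$D_{ij}^2=\sum_k\frac{\alpha_{ki}+\alpha_{kj}}2L_{k,ij}^2,\qquad \alpha_{ki}=\frac{e^{-c_{ki}/\tau}}{\sum_s e^{-c_{si}/\tau}}.\tag{1}$$
At $\tau=0$, the weights are uniform over the nearest anchors. Equation (1) includes both the discrete rule and the exact-map rule of Anonymous (2026).

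For $i\ne j$, the coupling induced by anchor $k$ has cost
$$G_{k,ij}^2:=\|X_i-X_j\|^2=L_{k,ij}^2+2\sqrt{V_{ki}V_{kj}},\tag{2}$$
by conditional independence. Thus $L_{k,ij}$ and $W_{ij}$ are both at most $G_{k,ij}\le\Delta$. For deterministic plans, $G_{k,ij}=L_{k,ij}$ is the usual LOT distance.

We use two elementary inequalities from Anonymous (2026, Lemma 2 and Appendix A.2):
$$|L_{k,ij}-W_{ij}|\le2\min(r_{ki},r_{kj}),\qquad \sum_k\alpha_{ki}c_{ki}\le\min_kc_{ki}+\tau\log K.\tag{3}$$
The first follows from triangle inequalities. The second holds for any real costs, because the weights have entropy at most $\log K$. With $\zeta_i=\sqrt{h_i^2+\tau\log K}$, they give the known guarantee
$$|D_{ij}-W_{ij}|\le2\sqrt{(\zeta_i^2+\zeta_j^2)/2}.\tag{4}$$

### 2.2 The Approximation Error of One Anchor

For $\Lambda\ge1$, define two classes of probability measures on $\Omega$:
$$\mathcal C_\Lambda=\{fm:\operatorname{ess\,sup}f\le\Lambda\operatorname{ess\,inf}f\}\ \subset\ \mathcal B_\Lambda=\{fm:f\le\Lambda\}.$$
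Neither class requires continuity, and densities in $\mathcal B_\Lambda$ may have different or disconnected supports. Both classes are weakly compact. Set
$$\varepsilon_i=\min_{\sigma\in\mathcal C_\Lambda}W_2(\mu_i,\sigma),\qquad \varepsilon_i'=\min_{\sigma\in\mathcal B_\Lambda}W_2(\mu_i,\sigma),$$
so that $\varepsilon_i'\le\varepsilon_i\le\Delta$. For a histogram or sample from a density in one of the classes, the corresponding quantity is at most the quantization or sampling error.

Call $(\sigma,A)$ *admissible* for $\nu\in\mathcal P(\Omega)$ if either
$$\sigma\in\mathcal C_\Lambda\ \text{ and }\ A\ge d\Lambda W_2^2(\sigma,\nu),\qquad\text{or}\qquad\sigma\in\mathcal B_\Lambda\ \text{ and }\ A\ge d\Lambda\Delta^2.$$

**Proposition 1 (One-anchor error).** *Let $i\ne j$, let $(\sigma,A)$ be admissible for $\mu_j$, and suppose $W_2(\sigma,\mu_i)\le\varepsilon$. For every anchor $k$ and every $t\in(0,1)$,*
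$$|L_{k,ij}^2-W_{ij}^2|\le4r_{ki}\Big(\sqrt{At}+\frac{r_{ki}+\varepsilon}{t}\Big).\tag{5}$$

The proof evolves the Kantorovich potential from $\sigma$ to $\mu_j$ for time $t$ by the Hopf–Lax formula. The first term in Equation (5) is the loss of optimality caused by this smoothing. The second is the sensitivity of the smoothed potential to a change of source. No regularity of $\mu_j$ or $\rho_k$ enters.

## 3 Superlinear Recovery from Finite Anchors

### 3.1 The Recovery Guarantee

**Theorem 1 (Superlinear MALOT recovery).** *For arbitrary targets on $\Omega$, anchors, optimal reference plans, $\tau\ge0$ and $\Lambda\ge1$, the following hold for $i\ne j$.*

*(a) If $W_{ij}>0$, then*
$$|D_{ij}-W_{ij}|\le\sqrt{\frac{\gamma_i^2\zeta_i^2+\gamma_j^2\zeta_j^2}{2}},\qquad \gamma_l=\min\bigg\{2,\ 5\Big(\frac{d\Lambda(\zeta_l+\varepsilon_l)}{W_{ij}}\Big)^{1/3}\bigg\}.\tag{6}$$

*(b) For every such pair,*
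$$|D_{ij}^2-W_{ij}^2|\le4(d\Lambda\Delta^2)^{1/3}\sum_{l\in\{i,j\}}\zeta_l(\zeta_l+\varepsilon_l')^{1/3}.\tag{7}$$

Replacing $\gamma_l$ by $2$ gives exactly Equation (4). The estimator does not use $\Omega$ or $\Lambda$, so both can be chosen to make the bounds as small as possible.

To read off the rates, put $\zeta=\sqrt{h^2+\tau\log K}$. The coverage-scaled temperature $\tau\log K=O(h^2)$ gives $\zeta=O(h)$. If every $\varepsilon_i\le\zeta$, then
$$\Big|\frac{D_{ij}}{W_{ij}}-1\Big|\le7(d\Lambda)^{1/3}\Big(\frac{\zeta}{W_{ij}}\Big)^{4/3}.\tag{8}$$
Under the weaker condition that every $\varepsilon_i'\le\zeta$,
$$\sup_{i,j}|D_{ij}^2-W_{ij}^2|\le11(d\Lambda\Delta^2)^{1/3}\zeta^{4/3}.\tag{9}$$
Equation (4) gives only $2\zeta/W_{ij}$ and $4\Delta\zeta$ for these two quantities.

For fixed $d$, $\Lambda$ and $\Delta$, dividing Equation (9) by $W_{ij}$ improves the linear distance bound only when $W_{ij}\gg\zeta^{1/3}$. Equation (8) improves it as soon as $W_{ij}\gg\zeta$.

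### 3.2 Inexact Plans, Anchor Budgets and Embedding

**Corollary 1 (Inexact plans).** *Suppose Equation (1) is computed from feasible plans with costs $c_{ki}\le r_{ki}^2+\varepsilon_{\rm OT}$. Put $\bar\zeta=\sqrt{h^2+\varepsilon_{\rm OT}+\tau\log K}$ and $\varepsilon'=\sup_i\varepsilon_i'$. Then*
$$\sup_{i,j}|D_{ij}^2-W_{ij}^2|\le4(d\Lambda\Delta^2)^{1/3}(3\bar\zeta+\varepsilon')^{4/3}.$$

The solver contribution has order $\varepsilon_{\rm OT}^{2/3}$, compared with $\varepsilon_{\rm OT}^{1/2}$ from Corollary 1 of Anonymous (2026). Since the anchors are arbitrary, compressing them affects the bound only through $h$.

If a finite family can be covered by $K$ balls of radius $O(K^{-1/q})$, farthest-point sampling attains $h=O(K^{-1/q})$ (Gonzalez, 1985). With exact plans and coverage-scaled temperature, the squared-distance guarantee improves from $O(K^{-1/q})$ to $O(K^{-4/(3q)})$ as long as $\varepsilon'=O(K^{-1/q})$.

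Classical multidimensional scaling inherits this gain. For $n$ targets, its centered Gram matrix differs from the exact Wasserstein one by at most $\frac n2\max_{ij}|D_{ij}^2-W_{ij}^2|$ in spectral norm.

## 4 Limits of Recovery

### 4.1 Sharpness of the Pair-Specific Bounds

**Theorem 2 (Sharp parameter dependence).** *Let $d\ge2$, $\Lambda\ge1$ and $0<r\le\varepsilon\le1/(2d\Lambda)$, and let $\Omega$ be the unit ball of $\ell_1^d$. There are finite-support measures $\rho,\mu_1,\mu_2$ on $\Omega$ with*
$$W_2(\rho,\mu_1)\le r,\qquad\varepsilon_1\le\varepsilon,\qquad\tfrac18\le W_{12}\le2,$$
*such that the optimal plans from $\rho$ are unique and deterministic, and zero-temperature MALOT with anchors $\{\rho,\mu_2\}$ satisfies*
$$D_{12}^2-W_{12}^2\ge\frac{r(d\Lambda\varepsilon)^{1/3}}{18},\qquad D_{12}-W_{12}\ge\frac{r(d\Lambda\varepsilon)^{1/3}}{72}.$$

Here $\zeta_1\le r$, $\zeta_2=0$ and $\Delta=2$. The right sides of Equations (6) and (7) are therefore at most a universal multiple of $r(d\Lambda\varepsilon)^{1/3}$. Both are attained up to such a multiple, including the factor $d^{1/3}$.

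### 4.2 An Obstruction for Every Anchor Bank

Theorem 2 leaves open whether other weights or better placed anchors could achieve a faster rate. The next result addresses both possibilities, with no discretization error.

**Theorem 3 (Lower bound for arbitrary anchors).** *Let $\Omega=[-21,21]^d$. There are $c>0$ and $\Lambda\ge1$, depending only on $d$, with the following property. For $0<r\le c$ and $K\ge1$ with $\log(2K)\le cr^{-1/3}$, there is a finite family $\mathcal D\subset\mathcal B_\Lambda$, covered by two balls of radius $r$ centered in $\mathcal D$, such that for any $K$ anchors and any feasible reference plans, some pair in $\mathcal D$ satisfies*
$$\min_kG_{k,ij}-W_{ij}\ge cr,\qquad \min_kG_{k,ij}^2-W_{ij}^2\ge\begin{cases}c\,r^{4/3},&d\ge3,\\ c\,r^{4/3}(\log 2K)^{-1/3},&d=2.\end{cases}$$

With optimal plans and absolutely continuous anchors, including any anchors selected from $\mathcal D$, we have $G_{k,ij}=L_{k,ij}$. The lower bound then applies to every convex combination of the squared LOT separations, even if the weights depend on the true distances. The two centers alone achieve squared-distance error $O(r^{4/3})$ by Theorem 1.

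The first inequality also explains the form of Theorem 1. The uniform unsquared error can have order $h$ even for bounded densities. A superlinear guarantee for this class must therefore change the error measure or depend on the pair.

The construction repeats an anisotropic version of the four-measure example of Anonymous (2026, Appendix A.5). Each copy encodes the CHSH game (Clauser et al., 1969). Its analysis uses the tensor argument behind Tsirelson's bound and parallel repetition of XOR games (Tsirelson, 1980; Cleve et al., 2008). Limits on a single simultaneous coupling of many measures were studied by Li & Anantharam (2019).

## 5 Conclusion

The directions stored by MALOT yield a provable gain over their lengths. Near bounded densities, the unchanged estimator recovers squared Wasserstein distances at the optimal rate $h^{4/3}$. Near densities that are also bounded below, its relative error has order at most $(h/W)^{4/3}$, independently of the domain.

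Our analysis requires bounded target supports, and Theorem 3 leaves a logarithmic gap when $d=2$. In Theorem 2, only the endpoint that is not an anchor is close to $\mathcal C_\Lambda$. We do not determine the best exponent for families contained entirely in $\mathcal C_\Lambda$.

## A Proofs of the Recovery Bounds

### A.1 A Regularized Reduced Cost

**Lemma 1 (Regularization at the scale of the transport).** *Let $(\sigma,A)$ be admissible for $\nu$, let $T$ be the Brenier map from $\sigma$ to $\nu$, and let $t\in(0,1)$. There are a Lipschitz map $P:\mathbb R^d\to\mathbb R^d$ and a function*
$$R(x,y)=|x-y|^2+F(x)+H(y)\qquad(x\in\mathbb R^d,\ y\in\Omega),$$
*with $F,H$ continuous and of at most quadratic growth, such that*

*(i) $R(x,y)\ge t|y-P(x)|^2$;*

*(ii) $\sqrt{R(x+e,y)}\le\sqrt{R(x,y)}+|e|/\sqrt t$ for every $e\in\mathbb R^d$;*

*(iii) $\int R(z,T(z))\,d\sigma(z)\le At^2$.*

Parts (i) and (ii) use the standard coercivity argument for smooth potentials (Gigli, 2011; Li & Nochetto, 2021; Wang & Wang, 2026a). Part (iii) is the new estimate. It rests on the classical fact that displacement interpolation contracts volume by a factor no smaller than $(1-s)^d$ at time $s$ (McCann, 1997).

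*Proof.* By Kantorovich duality and Brenier's theorem (Brenier, 1991; Santambrogio, 2015, Chapter 1), there is a continuous $g:\Omega\to\mathbb R$ such that $T=\nabla\Phi$ holds $\sigma$-almost everywhere, where
$$\Phi(z)=\max_{y\in\Omega}\{\langle z,y\rangle-g(y)\},\qquad z\in\mathbb R^d.$$
The function $\Phi$ is convex and Lipschitz. Wherever it is differentiable, its gradient is the maximizing $y$. We may thus take $T=\nabla\Phi\in\Omega$ Lebesgue-almost everywhere.

Put $u=\Phi-|\cdot|^2/2$, $w=|\cdot|^2/2-g$ and $v=T-\mathrm{id}$. Then
$$w(y)\le u(z)+|y-z|^2/2,\qquad\text{with equality at }y=T(z).\tag{10}$$
For $s\in(0,1)$, define
$$u_s(x)=\min_{z\in\mathbb R^d}\Big\{u(z)+\frac{|x-z|^2}{2s}\Big\}.$$
The objective is strongly convex. Its minimizer $z_s(x)$ depends continuously on $(s,x)$ and is characterized by $x\in(1-s)z+s\,\partial\Phi(z)$. Monotonicity of $\partial\Phi$ shows that $z_s$ is $(1-s)^{-1}$-Lipschitz. Write $p_s(x)=(x-z_s(x))/s$, and set
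$$R(x,y)=|x-y|^2+2(1-t)\{u_t(x)-w(y)\},\qquad P(x)=x+(1-t)p_t(x).$$
These functions have the stated continuity and growth.

*Parts (i) and (ii).* Apply Equation (10) at $z=z_t(x)$, together with
$$|y-z|^2\le\frac{|x-z|^2}{t}+\frac{|y-x|^2}{1-t}.$$
This gives $R\ge0$. Using $z_t(x)$ as a competitor in $u_t(x+e)$ gives $u_t(x+e)\le u_t(x)+\langle e,p_t(x)\rangle+|e|^2/(2t)$. Hence
$$0\le R(x+e,y)\le R(x,y)+2\langle e,P(x)-y\rangle+|e|^2/t.$$
The choice $e=t(y-P(x))$ proves (i). Bounding the middle term by $2|e|\sqrt{R(x,y)/t}$ then proves (ii).

*Part (iii).* For fixed $x$, the function $s\mapsto u_s(x)$ is nonincreasing and at most $u(x)$. At each $s$, it is touched from above by $s'\mapsto u(z_s(x))+|x-z_s(x)|^2/(2s')$. Its derivative, wherever it exists, is therefore $-|p_s(x)|^2/2$. It follows that
$$u(x)-u_t(x)\ge\frac12\int_0^t|p_s(x)|^2\,ds.\tag{11}$$

Let $z\in\Omega$ be a differentiability point of $\Phi$. By convexity, $x=(1-s)z+sT(z)$ belongs to $\Omega$. It satisfies $z_s(x)=z$ and $p_s(x)=v(z)$. Thus, for each $a\ge0$, up to a null set,
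$$\{z\in\Omega:|v(z)|^2>a\}\subset z_s\big(\{x\in\Omega:|p_s(x)|^2>a\}\big).$$
The Lipschitz map $z_s$ multiplies volume by at most $(1-s)^{-d}$. Integrating over $a$, with $S=\int|v|^2dm$, yields
$$\int|p_s|^2\,dm\ge(1-s)^dS\ge(1-d\,s)S.\tag{12}$$

The equality case of Equation (10) gives
$$R(z,T(z))=t|v(z)|^2-2(1-t)\{u(z)-u_t(z)\}.$$
Equations (11) and (12) now imply
$$\int R(z,T(z))\,dm\le S\Big[t-(1-t)\Big(t-\frac{d\,t^2}2\Big)\Big]\le\Big(1+\frac d2\Big)t^2S\le d\,t^2S.$$
Write $\sigma=fm$. Since $R\ge0$, the integral against $\sigma$ is at most $d\,t^2\|f\|_\infty S$. If $\sigma\in\mathcal B_\Lambda$, then $\|f\|_\infty S\le\Lambda\Delta^2$. If $\sigma\in\mathcal C_\Lambda$, then $\|f\|_\infty S\le\Lambda\int|v|^2d\sigma=\Lambda W_2^2(\sigma,\nu)$. Both cases give (iii). □

### A.2 Proof of Proposition 1

Write $r=r_{ki}$, $X=X_i$ and $Y=X_j$, and omit the indices on $L,G,W$. If $r=0$, Equation (3) gives $L=W$, so assume $r>0$. Apply Lemma 1 with $\nu=\mu_j$.

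For square-integrable $U$ and $U'\sim\nu$, put $\mathcal N(U,U')=(\mathbb ER(U,U')/t)^{1/2}$. Lemma 1(ii) and Minkowski's inequality give
$$\mathcal N(U_1,U')\le\mathcal N(U_2,U')+\|U_1-U_2\|/t.\tag{13}$$
For two couplings with the same marginals, the difference of their $R$-costs equals the difference of their quadratic costs.

By gluing, add a variable $\bar Z\sim\sigma$ with $\|Z-\bar Z\|=W_2(\rho_k,\sigma)\le r+\varepsilon$. Optimality of $(Z,Y)$, Equation (13) and Lemma 1(iii) give
$$\mathcal N(Z,Y)\le\mathcal N(Z,T(\bar Z))\le\sqrt{At}+\frac{r+\varepsilon}t=:\beta.\tag{14}$$
Conditional expectation is the best $L^2$ predictor, so Lemma 1(i) implies $\sqrt{V_{kj}}\le\|Y-P(Z)\|\le\beta$. Also $V_{ki}\le r^2$. By Equation (2),
$$0\le G^2-L^2\le2r\beta.\tag{15}$$

Next add $Y'\sim\nu$ optimally coupled to $X$. For real $s$, set $U_s=Z+s(X-Z)$ and
$$\Gamma(s)=\|U_s-Y\|^2-\|U_s-Y'\|^2=2\,\mathbb E\langle U_s,Y'-Y\rangle.$$
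This function is affine, with $\Gamma(1)=G^2-W^2\ge0$. Optimality of $(Z,Y)$ gives $\Gamma(0)\le0$. For $s\ge0$, nonnegativity of $R$ and Equation (13) give
$$\Gamma(s)=\mathbb ER(U_s,Y)-\mathbb ER(U_s,Y')\le t\,(\beta+sr/t)^2.\tag{16}$$
Choose $s=t\beta/r\ge1$. Then
$$0\le G^2-W^2=\Big(1-\frac1s\Big)\Gamma(0)+\frac{\Gamma(s)}s\le\frac{4t\beta^2}{s}=4r\beta.$$
Together with Equation (15), this proves $-2r\beta\le L^2-W^2\le4r\beta$. □

### A.3 Proof of Theorem 1

Write $W=W_{ij}$ and $E_l=(\sum_k\alpha_{kl}L_{k,ij}^2)^{1/2}$ for $l\in\{i,j\}$. Since $D_{ij}^2=(E_i^2+E_j^2)/2$, we have
$$|D_{ij}-W|^2\le\frac12\sum_l|E_l-W|^2,\qquad|D_{ij}^2-W^2|\le\frac12\sum_l|E_l^2-W^2|.$$
The first inequality is the reverse triangle inequality in $\mathbb R^2$. By symmetry, it suffices to estimate $E_i$.

Equation (3) gives $\sum_k\alpha_{ki}r_{ki}^2\le\zeta_i^2$ and $|E_i-W|\le2\zeta_i$. In particular, we may assume $\zeta_i>0$. For $(\sigma,A,\varepsilon)$ as in Proposition 1, put $\theta=\zeta_i+\varepsilon$. Averaging Equation (5) with a common $t$ gives
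$$|E_i^2-W^2|\le4\zeta_i\big(\sqrt{At}+\theta/t\big).$$
If $\theta^2<A$, the choice $t=(\theta^2/A)^{1/3}$ yields
$$|E_i^2-W^2|\le8\zeta_i(A\theta)^{1/3}.\tag{17}$$

*Part (a).* Take $\sigma\in\mathcal C_\Lambda$ nearest to $\mu_i$, $\varepsilon=\varepsilon_i$ and $A=d\Lambda(W+\varepsilon_i)^2$. This choice is admissible by the triangle inequality. Let $q=(d\Lambda\theta/W)^{1/3}$.

If $q\ge2/5$, then $\gamma_i=2$ and $|E_i-W|\le\gamma_i\zeta_i$ already holds. Otherwise $\theta\le q^3W/2<0.032\,W$. Hence $\theta^2<A$, $W+\varepsilon_i\le1.032\,W$ and $E_i+W\ge2W-2\zeta_i\ge1.936\,W$. Equation (17) gives
$$|E_i-W|\le\frac{8(1.032)^{2/3}}{1.936}\,q\zeta_i\le5q\zeta_i=\gamma_i\zeta_i.$$

*Part (b).* Take $\sigma\in\mathcal B_\Lambda$ nearest to $\mu_i$, $\varepsilon=\varepsilon_i'$ and $A=d\Lambda\Delta^2$. It remains to check Equation (17) when $\theta^2\ge A$. In that case $\zeta_i\ge(\sqrt2-1)\Delta$ and $(A\theta)^{1/3}\ge\Delta$. The right side of Equation (17) then exceeds $\Delta^2$, while $E_i,W\in[0,\Delta]$. □

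### A.4 Proof of Corollary 1

Choose $\sigma$ and $A$ as in part (b), and repeat Appendix A.2 with $r=\sqrt{c_{ki}}=\|X-Z\|$. The plan $(Z,Y)$ exceeds the optimal $R$-cost by at most $\varepsilon_{\rm OT}$. Since $t<1$, Equation (14) is replaced by
$$\mathcal N(Z,Y)\le\beta:=\sqrt{At}+(r+\varepsilon'+\sqrt{\varepsilon_{\rm OT}})/t.$$
Equations (15) and (16) remain valid. Take $s=1$ in the latter and use $2r\beta\le t(\beta+r/t)^2$ to obtain $|L^2-W^2|\le t(\beta+r/t)^2$.

Equation (3) gives $\sum_k\alpha_{ki}c_{ki}\le\bar\zeta^2$. With $\theta=3\bar\zeta+\varepsilon'$, Minkowski's inequality therefore gives
$$|E_i^2-W^2|\le t\big(\sqrt{At}+\theta/t\big)^2.$$
For $0<\theta^2<A$, choosing $t=(\theta^2/A)^{1/3}$ gives $4A^{1/3}\theta^{4/3}$. For $\theta=0$, let $t\downarrow0$. For $\theta^2\ge A$, the claimed bound exceeds $\Delta^2$. Averaging the two endpoints finishes the proof. □

## B Proofs of the Lower Bounds

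### B.1 Proof of Theorem 2

We collapse a thin slab onto a kink of the potential, as in Carlier et al. (2025, Example 1.4). We then use a second coordinate to make two unique optimal plans disagree. Superscripts in parentheses denote coordinates.

**A regular measure and its discretization.** Define $\delta$ by $d\Lambda\delta^3=\varepsilon^2/9$. Then $(d\Lambda\delta)^3\le1/36$, so $d\Lambda\delta<1/3$. Let $S=\{|x^{(1)}|\le\delta\}$, and let $\sigma\in\mathcal C_\Lambda$ have density proportional to $1+(\Lambda-1)\mathbf 1_S$ with respect to $m$.

Under $m$, the variable $|x^{(1)}|$ has density $d(1-s)^{d-1}$ on $[0,1]$, which lies in $(2d/3,d]$ for $s\le\delta$. The normalizing constant of $\sigma$ thus lies in $[1,4/3]$. It follows that
$$\int_S|x^{(1)}|\,d\sigma>\frac{d\Lambda\delta^2}4,\qquad\int_S|x^{(1)}|^2\,d\sigma<\frac{\varepsilon^2}9,\qquad\sigma\big(|x^{(1)}|\le\tfrac14\big)>\frac14.\tag{18}$$
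The last inequality holds because the density of $|x^{(1)}|$ under $\sigma$ is strictly decreasing.

Let $\bar Z$ be uniform on a large independent sample from $\sigma$ together with its negatives. By the law of large numbers, we can fix the sample so that the law of $\bar Z$ satisfies Equation (18) and is within $W_2$-distance $\varepsilon/3$ of $\sigma$. Almost surely, the atoms have nonzero second coordinates and distinct projections onto the last $d-1$ coordinates.

**The three measures.** Put $\lambda=r/\varepsilon\le1$. When $\bar Z\notin S$, set $Z=X=\bar Z$. When $\bar Z\in S$, change only the first coordinate, setting
$$Z^{(1)}=0,\qquad X^{(1)}=\lambda|\bar Z^{(1)}|\operatorname{sgn}\bar Z^{(2)}.$$
Let $\rho$ and $\mu_1$ be the laws of $Z$ and $X$. Both are centrally symmetric and supported in $\Omega$. Equation (18) gives $\|X-Z\|\le r/3$ and $\|X-\bar Z\|\le2\varepsilon/3$, so $\varepsilon_1\le\varepsilon$.

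For $0<\eta<\delta$, let $v=(e_1-\eta e_2)/2\in\Omega$, and let $\mu_2$ be uniform on $\{v,-v\}$. Since $\mathbb P(|X^{(1)}|\le1/4)>1/4$, we have $W_{12}\ge1/8$.

**The optimal plans.** The coupling $(Z,X)$ is monotone in the first coordinate and fixes the others. It attains the lower bound given by the first marginals, so it is optimal. Every optimal coupling must then fix the last $d-1$ coordinates. These coordinates identify the atoms, so the plan is unique.

Set $Y=\operatorname{sgn}\langle Z,v\rangle\,v$. The sign is $\operatorname{sgn}\bar Z^{(1)}$ off $S$ and $-\operatorname{sgn}\bar Z^{(2)}$ on $S$, so it never vanishes. By symmetry $Y\sim\mu_2$. This choice uniquely maximizes $\langle Z,Y\rangle$ pointwise, so $(Z,Y)$ is the unique optimal plan.

**The error.** By symmetry, the largest value of $\mathbb E\langle X,Y'\rangle$ over $Y'\sim\mu_2$ is $\mathbb E|\langle X,v\rangle|$. The separation $L=\|X-Y\|$ at $\rho$ therefore satisfies
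$$L^2-W_{12}^2=2\,\mathbb E\big[|\langle X,v\rangle|-\langle X,Y\rangle\big]=2\,\mathbb E\Big[\big(\lambda|\bar Z^{(1)}|-\eta|\bar Z^{(2)}|\big)_+\mathbf 1_S(\bar Z)\Big].$$
For sufficiently small $\eta$, Equation (18) bounds this below by
$$\frac{\lambda d\Lambda\delta^2}2=\frac{r(d\Lambda\varepsilon)^{1/3}}{2\cdot3^{4/3}}\ge\frac{r(d\Lambda\varepsilon)^{1/3}}9.$$
Since $r/3\le1/12<W_{12}$, the nearest anchor to $\mu_1$ is $\rho$. The nearest anchor to $\mu_2$ is itself, and its separation is exact. Hence $D_{12}^2-W_{12}^2=(L^2-W_{12}^2)/2$. Dividing by $D_{12}+W_{12}\le4$ gives the second claim. □

### B.2 Proof of Theorem 3

Throughout, $c>0$ is sufficiently small in terms of $d$, and $\asymp$ hides constants depending only on $d$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$.

**Parameters.** We use $N$ cells with centers $o_n$, length $\ell$, thickness $\delta$ and total mass $p=N(\ell\delta)^{d/2}$.

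- For $d\ge3$, take $\ell=1$, $\delta=(r/4)^{2/3}$, $M=\lfloor1/(5\sqrt\delta)\rfloor$ and $N=M^{d-2}$. The centers form the grid $\{0\}\times5\sqrt\delta\{1,\dots,M\}^{d-2}$. Then $10^{2-d}\delta\le p\le\delta$, so $\ell\delta p\asymp r^{4/3}$.
- For $d=2$, take $M=\lceil\sqrt{250\log(2K)}\rceil$, $N=M^2$, $\ell=1/M$ and $\delta=(r/4)^{2/3}M^{-1/3}$. The centers form the grid $10\ell\{1,\dots,M\}^2$. Then $p=\delta/\ell=(rM/4)^{2/3}$, so $\ell\delta p\asymp r^{4/3}(\log2K)^{-1/3}$.

In both cases, the hypotheses on $r$ and $K$ give
$$\delta\le\ell/4,\qquad p\le1/4,\qquad N\ge250\log(2K),\qquad 4\delta\sqrt p\le r,\qquad\delta\sqrt p\asymp r.\tag{19}$$

**The family.** For $a,b\in\{-1,3\}^N$, define measures $\mu_a,\nu_b$ as follows. Each places mass $1-p$ uniformly on $Q=20e_1+[0,1]^d$. The remaining mass $p$ is distributed as
$$o_n+\big(s\ell(1+\xi_1),\ s\delta(a_n+\xi_2),\ \sqrt{\ell\delta/d}\,\xi''\big)\quad\text{for }\mu_a,$$
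$$o_n+\big(s\delta(b_n+\xi_1),\ s\ell(1+\xi_2),\ \sqrt{\ell\delta/d}\,\xi''\big)\quad\text{for }\nu_b.$$
Here $n\in\{1,\dots,N\}$, $s\in\{\pm1\}$ and $\xi\in[0,\kappa]^d$ are independent and uniform, with $\kappa=1/210$.

For each measure, these $2N$ boxes are disjoint, so a point in them determines its cell $n$ and sign $s$. Each box has mass $(\ell\delta)^{d/2}/2$ and volume $\kappa^dd^{1-d/2}(\ell\delta)^{d/2}$. The family $\mathcal D=\{\mu_a\}\cup\{\nu_b\}$ therefore lies in $\mathcal B_\Lambda$ for some $\Lambda=\Lambda(d)$. Coupling with the same $(n,s,\xi)$ shows that each of the two subfamilies has diameter at most $4\delta\sqrt p\le r$.

**Nearly optimal couplings must match signs.** Set $F(x)=|x'-o_n'|^2\le2\ell^2$ on cell $n$, and $F=0$ on $Q$. Define $C(x,y)=|x-y|^2-F(x)-F(y)$ for $x$ and $y$ in the supports of $\mu_a$ and $\nu_b$.

If both points lie in cell $n$, then $C(x,y)=-2\langle x'-o_n',y'-o_n'\rangle+|x''-y''|^2$. The inner product differs from $s(x)s(y)(a_n+b_n)\ell\delta$ by at most $10\kappa\ell\delta$, and $|x''-y''|^2\le\kappa\ell\delta$. Hence
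$$\big|C(x,y)+2s(x)s(y)(a_n+b_n)\ell\delta\big|\le\ell\delta/10.\tag{20}$$
In every other case $C\ge0$:

- For different cells and $d\ge3$, $C=|x''-y''|^2-2\langle x',y'\rangle\ge16\delta-13\delta$.
- For different cells and $d=2$, $C\ge(7\ell)^2-4\ell^2$.
- If exactly one point lies in $Q$, then $|x-y|\ge8$. If both do, then $C=|x-y|^2$.

Let $\chi(a_n,b_n)=\operatorname{sgn}(a_n+b_n)$. Call $(x,y)$ *matched* if both points lie in one cell $n$ and $s(x)s(y)=\chi(a_n,b_n)$. Put $J=\frac{2p}N\sum_n|a_n+b_n|$.

There is a coupling that fixes $Q$ and matches all the remaining mass. By Equation (20), its $C$-cost is at most $\ell\delta(-J+p/10)$. It also shows that $W:=W_2(\mu_a,\nu_b)\le3\ell\sqrt p$.

For an arbitrary coupling $(X,Y)$, let $u$ be the probability that $X\notin Q$ and the pair is unmatched. Every unmatched pair has $C\ge0$, and $|a_n+b_n|\ge2$. The $C$-cost is thus at least $\ell\delta(-J-p/10+4u)$. The $F$ terms depend only on the marginals, so
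$$\|X-Y\|^2-W^2\ge\ell\delta(4u-p/5).\tag{21}$$

**Each anchor serves few pairs.** Fix one anchor and its plans. They realize all the variables $X_a\sim\mu_a$ and $Y_b\sim\nu_b$ on one probability space. Define unit vectors in its $L^2$ space by
$$f_{a,n}=\sqrt{N/p}\;s(X_a)\mathbf 1\{X_a\text{ in cell }n\},\qquad g_{b,n}=\sqrt{N/p}\;s(Y_b)\mathbf 1\{Y_b\text{ in cell }n\}.$$
Put $\omega_n=\chi(a_n,b_n)\langle f_{a,n},g_{b,n}\rangle\in[-1,1]$ and $\bar\omega=N^{-1}\sum_n\omega_n$. Matched mass contributes $p-u$ to $p\bar\omega$, and unmatched mass contributes at least $-u$. Thus
$$\bar\omega\ge1-2u/p.\tag{22}$$

Now draw $a,b$ independently and uniformly. The matrix $\chi=\begin{pmatrix}-1&1\\1&1\end{pmatrix}$ has operator norm $\sqrt2$, while the $2\times2$ all-ones matrix has norm $2$. For $I\subset\{1,\dots,N\}$, the matrix $\mathsf M_{ab}=\prod_{n\in I}\chi(a_n,b_n)$ is a tensor product of these matrices and has norm $2^{N-|I|/2}$. Tensor products of unit vectors are unit vectors, so
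$$\mathbb E_{a,b}\prod_{n\in I}\omega_n=4^{-N}\sum_{a,b}\mathsf M_{ab}\Big\langle\bigotimes_{n\in I}f_{a,n},\bigotimes_{n\in I}g_{b,n}\Big\rangle\le4^{-N}\,2^{N-|I|/2}\,2^N=2^{-|I|/2}.$$
For $\lambda>0$, convexity gives $e^{\lambda\omega_n}\le\cosh\lambda+\omega_n\sinh\lambda$. Expanding the product of these bounds yields
$$\mathbb E_{a,b}\,e^{\lambda N\bar\omega}\le\big(\cosh\lambda+2^{-1/2}\sinh\lambda\big)^N\le e^{N(\lambda/\sqrt2+\lambda^2/2)}.$$
The last step is Hoeffding's lemma for a $\pm1$ variable with mean $2^{-1/2}$. Markov's inequality with $\lambda=0.09$ gives $\mathbb P_{a,b}(\bar\omega>4/5)\le e^{-N/250}$.

**One pair defeats all anchors.** By Equation (19), $Ke^{-N/250}\le1/2$. Some pair $(a,b)$ therefore has $\bar\omega\le4/5$ for all $K$ anchors. For this pair and every anchor $k$, Equation (22) gives $u\ge p/10$. Equation (21) then gives
$$G_k^2-W^2\ge\ell\delta p/5.$$
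By the choice of parameters, this is the claimed squared-distance bound. Finally, $W^2+\ell\delta p/5\le16\ell^2p$, so
$$G_k-W\ge\frac{\ell\delta p/5}{2\sqrt{W^2+\ell\delta p/5}}\ge\frac{\delta\sqrt p}{40}\ge cr.\qquad\square$$
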